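# The Other Side of the Tale: Tight Rates for Multi-Walk and the Limits of Random Walk Routing

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-Walk, introduced by Gholami and Seferoglu, trains a model with $R$ random walks that merge at one node of a $V$-node network. Its analysis leaves tightness open and predicts an advantage over gossip on graphs of large diameter. We prove lower and upper bounds for Multi-Walk on every network. After a burn-in, they match up to universal constants for iid data on every network, and for heterogeneous data on every symmetric vertex-transitive network. They show that the original convergence theorem is false: on a cycle with heterogeneous data, Multi-Walk needs $\Omega(V^2)$ times more iterations and $\Omega(V)$ times more bits than Asynchronous Gossip at high accuracy.

We then determine how much better routing can help. For one walk, we find the optimal rate over all graphs and all routing chains with at most $kV$ states, for every $1\le k\le V$ and every horizon. Either uniform sampling or a random choice among $k$ fixed tours is optimal. In particular, $\log_2V-O(1)$ bits of routing memory are necessary and sufficient to match random reshuffling.

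## 1 Introduction

In random walk learning, a model travels through a network and takes a stochastic gradient step at each node it visits. Multi-Walk [1] runs $R$ such walks and combines their progress at Node 0. Theorem 4.1 of [1] bounds its average squared gradient norm after $T$ iterations by

$$
O\Big(\frac{FLRH}{T}+\frac{R\zeta^2}{p'T}+\sqrt{\frac{FL(\sigma^2+\zeta^2)}{T}}+\Big(\frac{FLR\sqrt{V\sigma^2+H^2\zeta^2}}{T}\Big)^{2/3}\Big).\tag{1}
$$

Here $F$ is the initial gap, $L$ the smoothness, $\sigma^2$ the gradient noise and $\zeta^2$ the heterogeneity. The walk has spectral gap $p'$, and $H^2$ is the second moment of its return time to Node 0.

The authors of [1] name the absence of a lower bound as a limitation. We ask two questions: what is the true rate, and how far can it be improved by changing how the walks move? Our contributions are the following.

**Tight analysis of Multi-Walk.** We identify the leading term on every network, reversible or not. We also identify the second term for iid data and for symmetric vertex-transitive networks (Theorems 1 and 2, Corollary 3).

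**A corrected comparison.** Bound (1) fails on cycles, even for iid data, and is loose on complete graphs. With heterogeneous data on a cycle, the ranking of Multi-Walk and gossip is the reverse of that in [1].

**Optimal routing.** We allow any topology, and let a walk carry a header with $k$ values that guides its movement. We determine the trade-off between $k$ and the convergence rate (Theorem 5, Corollary 6).

## 2 Related Work

For a single walk, known upper bounds involve the mixing time [2, 3, 4]. Even [3] also constructs a particular chain on which SGD pays the relaxation time. Hu, Doshi and Eun [5] show that the chain's asymptotic variance governs the limiting covariance of SGD. That slow mixing inflates the leading term is therefore known for one walk. We add matching finite-time bounds for $R$ interacting walks, including the term that limits their speed-up.

Hendrikx [6] gives upper bounds for multi-token methods on convex problems. Yeh and Chen [7] give oracle lower bounds for tokens that meet on a complete graph. Neither determines the noise or heterogeneity terms of Multi-Walk. The leading term of Asynchronous Gossip is due to Lian et al. [8].

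Nonconvex upper bounds for cyclic order and random reshuffling appear in [9], and lower bounds for permutation-based SGD appear in [10, 11]. Those lower bounds concern methods that visit each component once per epoch. Theorem 5 covers every finite-state sampler and quantifies the effect of its memory. We know of no earlier bound of this kind.

We borrow virtual iterates [12], the Poisson equation, the Cesàro martingale approximation [13], and Kingman's drift argument for queues [14].

## 3 Setup and Algorithm Design

The nodes $0,\dots,V-1$, with $V\ge2$, minimize $f=\frac1V\sum_vf_v$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide only universal constants. Appendix A lists the notation.

### 3.1 Multi-Walk Algorithm

There are $R\le V$ walks. Node 0 stores a model $w$ and one copy $u^r$ for each walk. All models start at $x_0$.

We use the equal-rate Poisson clocks of [1, §4.3], so the active walks $r_t$ are independent and uniform. At iteration $t$, walk $r_t$ holds a model $x_t$ and reaches node $v_t$. It obtains a stochastic gradient $G_t$ there and forms $x=x_t-\eta G_t$. If $v_t=0$, it *merges*:

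$$w\leftarrow w+\tfrac1R(x-u^{r_t}),\qquad x\leftarrow w,\qquad u^{r_t}\leftarrow w .$$

For $R=1$, this is plain SGD along the walk.

### 3.2 Routers

The walks are independent copies of a *router*. This is a finite irreducible Markov chain $P$ whose states are labelled by nodes. Its stationary law $\pi$ gives each node mass $1/V$, and Node 0 has a single state $o$. The router has *memory $k$* if it has at most $kV$ states. The doubly stochastic matrices of [1] have memory 1.

The first state of each walk is arbitrary. We call the start *fresh* if each first state is drawn from $P(o,\cdot)$.

A *$k$-tour router* fixes $k$ orderings of the nodes, each ending at Node 0. On leaving Node 0, the walk picks one uniformly and follows it. This router has memory $k$.

## 4 Convergence Analysis

We use the assumptions of [1], in arbitrary dimension, with $f(x_0)-\inf f\le F$.

1. **Smooth local loss.** Each $\nabla f_v$ is $L$-Lipschitz.
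2. **Bounded local variance.** Stochastic gradients are unbiased, with variance at most $\sigma^2$.
3. **Bounded diversity.** $|\nabla f_v(x)-\nabla f(x)|\le\zeta$ for all $v$ and $x$.

The best guarantee available with a constant learning rate is

$$\mathcal E(T)=\inf_{\eta\ge0}\ \sup_{\text{instances}}\ \frac1T\sum_{t<T}\mathbb E|\nabla f(x_t)|^2 .$$

As in [1], $\eta$ may depend on $T$, the network and all problem parameters.

A *pattern* is a family of vectors $g_v$ with $|g_v|\le1$ and $\sum_vg_v=0$. We regard it as a function on states. Let $(X_j)$ be the router and $h=\min\{j\ge1:X_j=o\}$. For the stationary chain, let $\kappa=\min\{j\ge0:X_{-j}=o\}$. Define

$$\psi_g(\omega)=\mathbb E_\omega\sum_{j=1}^hg(X_j),\qquad \Xi_g=\sum_{0\le j<\kappa}g(X_{-j}),$$

$$A=\frac{H^2}{V},\qquad \Gamma=\sup_g\frac1V\,\mathbb E_o\Big|\sum_{j=1}^hg(X_j)\Big|^2,\qquad D=\sup_g\operatorname{Var}\Xi_g,\qquad \Psi=\sup_g\mathbb E_\pi|\psi_g|^2 .$$

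Here $H^2=\mathbb E_oh^2$ and $\operatorname{Var}\Xi=\mathbb E|\Xi-\mathbb E\Xi|^2$. Let $M$ be the largest value of $\mathbb E_\omega h$ for the router or its time reversal. Finally, put

$$S=\sigma^2+\Gamma\zeta^2,\qquad Q_-=A\sigma^2+D\zeta^2,\qquad Q_+=A\sigma^2+(M\Gamma+\Psi)\zeta^2,$$

$$\rho(S,Q)=\sqrt{\frac{FLS}{T}}+\Big(\frac{FLR\sqrt Q}{T}\Big)^{2/3}.$$

### 4.1 Convergence rate w.r.t. iterations

**Theorem 1 (Lower bound).** There is a universal $C_0$ such that, for every router, if $T\ge C_0RM\log M$ and $\rho(S,Q_-)\ge FLRM/T$, then

$$\mathcal E(T)\gtrsim\min\{FL,\ \rho(S,Q_-)\}.$$

The hard instances are convex quadratics.

*Proof.* See Appendix C.

**Theorem 2 (Upper bound).** For every router and every $T$,

$$\mathcal E(T)\lesssim\rho(S,Q_+)+\frac{FLRM}{T}+\frac{R(\sigma^2+M\zeta^2)}{T}.$$

The last term is absent for a fresh start.

*Proof.* See Appendix D.

**Corollary 3.** Let $P$ be a symmetric vertex-transitive router on the $V\ge3$ nodes, with second largest eigenvalue $1-p'$. Then $S\asymp\sigma^2+\zeta^2/p'$. For a universal $C_1$,

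$$\mathcal E(T)\asymp\rho(S,AS)$$

whenever $T\ge C_1RA\log A$ and $C_1RA(FL+\sigma^2+\zeta^2)/T\le\rho(S,AS)\le FL$.

*Proof.* See Appendix F.

**Table 1.** The arguments of $\rho(S,Q)$, up to constants, for Metropolis–Hastings walks. Bound (1) has $S=\sigma^2+\zeta^2$ in every row.

| Topology | True $S$ | True $Q$ | $Q$ in (1) |
|---|---|---|---|
| Cycle | $\sigma^2+V^2\zeta^2$ | $V^2\sigma^2+V^4\zeta^2$ | $V\sigma^2+V^3\zeta^2$ |
| 2D torus | $\sigma^2+V\zeta^2$ | $(V\sigma^2+V^2\zeta^2)\log V$ | $V\sigma^2+V^2\zeta^2\log V$ |
| Complete | $\sigma^2+\zeta^2$ | $V\sigma^2+V\zeta^2$ | $V\sigma^2+V^2\zeta^2$ |

**Homogeneous data distribution.** If $\zeta=0$, then $Q_-=Q_+=\sigma^2H^2/V$ on every network. Topology therefore matters even for iid data. On the cycle with $F=L=\sigma=1$, $R=V$ and $T=V^6$, the true error is $\Theta(V^{-8/3})$, whereas (1) gives $O(V^{-3})$.

The discrepancy comes from [1, Lemma B.2], which bounds the mean number of steps since the last merge by the mean return time $V$. A typical step falls in an unusually long excursion, and the correct mean is $(A-1)/2$.

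**Heterogeneous data distribution.** On the cycle with $\zeta\ge\sigma$, $\zeta>0$ and $T$ large, the true error exceeds (1) by a factor $\Theta(V)$. Here the cause is [1, Lemma B.1]. It averages over the unconditional law of $v_t$, although $x_t$ depends on the route.

### 4.2 Convergence rate w.r.t. transmitted bits

For the comparison, we verify the known leading term of gossip [1, 8] under the same clocks.

**Proposition 4.** Let $P$ be doubly stochastic, let $P^\top P$ have spectral gap $p>0$, and let $\sigma+\zeta>0$. For all sufficiently large $T$, Asynchronous Gossip [1, Algorithm 2] has error $\lesssim\sqrt{FL(\sigma^2+\zeta^2)/T}$.

*Proof.* See Appendix G.

On the cycle, gossip sends $\Theta(V)$ models per iteration and Multi-Walk sends $\Theta(1)$ on average. Let $\zeta\ge\sigma$ and $\zeta>0$. At high accuracy, Multi-Walk then needs $\Omega(V^2)$ times more iterations and $\Omega(V)$ times more bits, for every $R$.

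### 4.3 Convergence rate w.r.t. wall-clock time

Take the mean duration of one step as the time unit, so that $T$ iterations take expected time $Z=T/R$. In the range of Corollary 3, the error is of order

$$\sqrt{\frac{FLS}{RZ}}+\Big(\frac{FL\sqrt{AS}}{Z}\Big)^{2/3}.$$

At error $\varepsilon^2$, the speed-up is thus linear up to $R\asymp\sqrt{S/A}/\varepsilon$ walks and then stops.

## 5 Limits of Multi-Walk under Optimal Routing

Uniform sampling has $\Gamma=1$ and $D\asymp V$. A fixed tour has $\Gamma=0$ but $D\asymp V^2$. One might hope for a transition matrix that combines the two advantages. None exists, and the following theorem gives the memory needed to close the gap. Put

$$\rho_k=\frac{FL}{T}+\sqrt{\frac{FL\sigma^2}{T}}+\min\Big\{\sqrt{\frac{FL\zeta^2}{T}},\ \Big(\frac{FLV\zeta}{\sqrt k\,T}\Big)^{2/3}\Big\}.$$

**Theorem 5 (Optimal routing).** Let $R=1$, $1\le k\le V$ and $T\ge1$.

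(a) Every time-homogeneous Markov chain with at most $kV$ node-labelled states, with any initial law, has $\mathcal E(T)\gtrsim\min\{FL,\rho_k\}$. The chain need not be a router.

(b) On the complete graph, either uniform sampling or a suitable $k$-tour router, started fresh, has $\mathcal E(T)\lesssim\min\{FL,\rho_k\}$.

*Proof.* See Appendix E.

**No memory.** For $k=1$, no graph and no transition matrix improves on the better of uniform sampling and one fixed tour by more than a constant.

**The value of memory.** The $T^{-2/3}$ term of random reshuffling is $(FL\sqrt V\zeta/T)^{2/3}$ [9]. Matching it for $\sigma=0$ and large $T$ is possible exactly when $k\gtrsim V$.

The same alternative constrains multiple walks.

**Corollary 6.** Every router with memory $k\le V$ satisfies $A\ge V$, $D\gtrsim V$ and

$$\Gamma+\frac{kD}{V^2}\gtrsim1 .$$

Hence, for every $R$, the rate in Theorem 1 satisfies

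$$\rho(S,Q_-)\gtrsim\min\big\{\rho(\sigma^2+\zeta^2,\ V\sigma^2+V\zeta^2),\ \ \rho(\sigma^2,\ V\sigma^2+V^2\zeta^2/k)\big\}.$$

Uniform sampling and a $k$-tour router attain these two rates, up to the $1/T$ terms of Theorem 2.

*Proof.* See Appendix E.

## 6 Conclusions

We determined the rate of Multi-Walk on the three topologies analyzed in [1], and on every network for iid data. We also found the best rate that finite-state routing can give.

The results concern constant learning rates, equal-rate clocks and routes that do not depend on the gradients. For $R\ge2$, the lower bound requires the burn-in of Theorem 1. On irregular networks with heterogeneous data, the leading terms match, but $Q_-$ and $Q_+$ may differ.

## Appendix A. Notation Table

| Symbol | Meaning |
|---|---|
| $\gamma$ | $\eta/R$ |
| $\mathcal F_t$ | History before iteration $t$, not including $r_t$ |
| $\Vert d\Vert^2$ | $\sum_{t<T}\mathbb E\lvert d_t\rvert^2$, for a random sequence $d$ |
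| $Y$ | $\sum_{t<T}\mathbb E\lvert\nabla f(x_t)\rvert^2$ |
| $s_r(t)$ | One plus the last merge time of walk $r$ before $t$, or $0$ if there is none |
| $s(t)$, $u_t$ | $s_{r_t}(t)$, and the value of $u^{r_t}$ before iteration $t$ |
| $\Gamma(g)$, $D(g)$ | The expressions whose suprema are $\Gamma$ and $D$ |

## Appendix B. Excursions and Virtual Iterates

Cut each walk after each of its merges, and call the pieces *excursions*. The first piece is *initial* and the others are *regular*. With a fresh start, all pieces are regular. Given the past, a regular excursion follows the router from $o$ back to $o$.

The cycle formula for Markov chains [16] states that

$$\mathbb E_o\sum_{j=0}^{h-1}\Phi(X_0,\dots,X_j)=V\,\mathbb E\,\Phi(X_{-\kappa},\dots,X_0).\tag{2}$$

It gives $\mathbb E_oh=V$, $\psi_g(o)=0$ and $\mathbb E\kappa=(A-1)/2$. Also $V\le A\le2M$ and $V\le M$.

Given any history, a walk's next merge takes at most $2M$ of its own steps on average, or $2RM$ iterations. Iterating Markov's inequality gives exponential tails at these scales. Likewise, $\kappa$ has an exponential tail at scale $M$.

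Let $\Theta_t\in[0,2RM]$ be the sum, over all walks, of the conditional mean number of steps to the next merge. Its conditional drift is $-1+V\Pr(\text{merge at }t\mid\mathcal F_t)$. So for integrable stopping times $t\le t'$,

$$\big|V\,\mathbb E[\#\text{ merges in }[t,t')\mid\mathcal F_t]-\mathbb E[t'-t\mid\mathcal F_t]\big|\le2RM.\tag{3}$$

For $T\ge RM$, the expected number of regular excursions begun before $T$ is therefore $\lesssim T/V$.

Let $\mathbf e_v$ be the standard basis of $\mathbb R^V$, and consider the pattern $g^\circ_v=\mathbf e_v-\mathbf 1/V$. For any $\ell\le V/2$ nodes, repeated or not,

$$|g^\circ_{v_1}+\dots+g^\circ_{v_\ell}|^2\ge\ell-\ell^2/V\ge\ell/2.\tag{4}$$

Take $\ell=\lfloor V/2\rfloor$. The stationary chain avoids $o$ at times $1,\dots,\ell$ with probability at least $1/2$. On that event, the values of $\Xi_{g^\circ}$ at times $0$ and $\ell$ differ by a sum as in (4). Hence $4D\ge\ell/4$, and $D\gtrsim V$.

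For a sequence $d$, define

$$(\mathsf U^rd)_t=\sum_{\substack{s_r(t)\le i<t\\ r_i=r}}d_i,\qquad(\mathsf Id)_t=(\mathsf U^{r_t}d)_t,\qquad(\mathsf Bd)_t=\sum_{s(t)\le i<t}d_i,$$

$$(\mathsf Jd)_t=(\mathsf Bd)_t+\sum_r(\mathsf U^rd)_{s(t)}.$$

Thus $\mathsf I$ sums over the earlier steps of the current excursion, and $\mathsf J$ sums over the earlier steps not included in $u_t$.

**Lemma B.1 (Bounding deviations).** Let each $d_i$ be square integrable and $\mathcal F_{i+1}$-measurable. Then $\|\mathsf Id\|\lesssim M\|d\|$ and $\|\mathsf Jd\|\lesssim RM\|d\|$. If also $\mathbb E[d_i\mid\mathcal F_i,r_i]=0$, then

$$\|\mathsf Id\|^2\lesssim M\|d\|^2,\qquad\|\mathsf Bd\|^2+\sum_{t<T}\sum_r\mathbb E|(\mathsf U^rd)_{s(t)}|^2\lesssim RM\|d\|^2,$$

and so $\|\mathsf Jd\|^2\lesssim R^2M\|d\|^2$.

*Proof.* Set $d_i=0$ for $i\ge T$. Fix an excursion of walk $r$. Let $[\alpha,\beta)$ run from just after the previous merge, or from $0$, through the merge that ends it. Let $K_t$ be the sum of $d_i$ over $[\alpha,t)$, taken either over the walk's *own* iterations or over *all* iterations. Let $K_t^*$ be the running maximum of $|K_t|$.

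Suppose that weights $q_t\ge0$ are supported on $[\alpha,\beta)$ and satisfy $\mathbb E[\sum_{j\ge t}q_j\mid\mathcal F_t]\le\Lambda$ there. Write $(K_t^*)^2$ as the sum of its nonnegative increments and exchange sums. This gives

$$\mathbb E\sum_tq_t(K_t^*)^2\le\Lambda\,\mathbb E(K_\beta^*)^2.\tag{5}$$

Let $N$ be the expected sum of $|d_i|^2$ over the included iterations. In the martingale case, Doob's inequality gives $\mathbb E(K_\beta^*)^2\le4N$.

In general, replace $d_i$ by $|d_i|$, so that $K_\beta^2=\sum_i(|d_i|^2+2|d_i|K_i)$. Apply Cauchy–Schwarz and (5), with unit weights on the included iterations. This gives $\mathbb EK_\beta^2\le N+2(N\Lambda\,\mathbb EK_\beta^2)^{1/2}$. Hence $\mathbb EK_\beta^2\lesssim\Lambda N$, where $\Lambda=2M$ for own iterations and $\Lambda=2RM$ for all iterations.

Summed over all excursions, $N$ totals $\|d\|^2$ for own iterations and $R\|d\|^2$ for all iterations. Now (5) with $q_t=\mathbf 1[r_t=r]$ proves the bounds on $\mathsf I$. It also bounds $\|\mathsf Bd\|^2$ by $O(R^2M^2)\|d\|^2$ in general, and by $O(RM)\|d\|^2$ for martingales.

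Each merge starts an excursion of conditional mean length $V$. Therefore

$$\sum_{t<T}\mathbb E|(\mathsf U^rd)_{s(t)}|^2\le\mathbb E\sum_sV\,\mathbf 1[\text{merge at }s-1]\,|(\mathsf U^rd)_s|^2 .$$

By (3), these weights satisfy (5) with $\Lambda=5RM$. The sum over $r$ is thus $O(RM^2)\|d\|^2$ in general and $O(RM)\|d\|^2$ for martingales. Cauchy–Schwarz over $r$ gives the bounds on $\mathsf J$. ∎

**Virtual iterates.** Put $b_v=\nabla f_v-\nabla f$ and $n_t=G_t-\nabla f_{v_t}(x_t)$. Suppose that a regular iteration moves from state $\omega$ to $\omega'$. With $g_v=b_v(u_t)$, set

$$\mu_t=g(\omega')+\psi_g(\omega')-\psi_g(\omega),\qquad e_t=b_{v_t}(x_t)-b_{v_t}(u_t),\qquad \chi_t=\psi_g(\omega).$$

At an initial iteration, set $\mu_t=\chi_t=0$ and $e_t=b_{v_t}(x_t)$.

Since $\psi_g=P(g+\psi_g)$, we have $\mathbb E[\mu_t\mid\mathcal F_t,r_t]=0$. Over a complete regular excursion, the $\psi_g$ terms telescope to zero. By orthogonality, (2) and (3), for $T\ge RM$,

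$$\|\mu\|^2\lesssim T\Gamma\zeta^2,\qquad\|\chi\|^2\lesssim T\Psi\zeta^2.\tag{6}$$

Let $\tilde G_t=\nabla f(x_t)+e_t+\mu_t+n_t$ and $z_t=x_0-\gamma\sum_{i<t}\tilde G_i$. The sums of $G$ and $\tilde G$ agree on complete excursions, so

$$u_t=z_t+\gamma(\mathsf J\tilde G)_t,\qquad x_t=u_t-\eta(\mathsf IG)_t=u_t-\eta(\mathsf I\tilde G)_t+\eta\chi_t.\tag{7}$$

## Appendix C. Proof of Theorem 1

**Lemma C.1 (Small learning rates).** For any routes and any $\eta$, some instance has $Y/T\ge\min\{FL/2,\ FR/(12\eta T)\}$.

*Proof.* Take $f_v(x)=\lambda x^2/2$ without noise, with $\lambda=\min\{L,1/(6\gamma T)\}$ and $x_0=\sqrt{2F/\lambda}$. Since $r_t$ is uniform and independent of the past,

$$\mathbb E|x_t-x_0|\le\lambda\sum_{i<t}\mathbb E\big[(\gamma+\eta\mathbf 1[r_i=r_t])|x_i|\big]=2\gamma\lambda\sum_{i<t}\mathbb E|x_i| .$$

Induction gives $\mathbb E|x_t-x_0|\le x_0/2$ for $t<T$. Hence $\mathbb E|\lambda x_t|^2\ge\lambda F/2$. ∎

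**Lemma C.2 (Noise floor).** There is a universal $c_1\in(0,1)$ with the following property. If $T\ge C_0RM\log M$ and $8R/T\le a\le\min\{\eta L,c_1/M\}$, then some instance has

$$Y/T\gtrsim aS/R+a^2Q_- .$$

*Proof.* Choose a pattern with $\Gamma(g)\ge\Gamma/3$ and $D(g)\ge D/3$, by taking the orthogonal sum of two near-maximizers scaled by $1/\sqrt2$. Let $\lambda=a/\eta$, $x_0=0$, and

$$f_v(x)=\tfrac\lambda2|x|^2+\zeta\langle g_v,x\rangle.\tag{8}$$

Let the noise be an independent fair sign times $\sigma$, in an extra coordinate. A further quadratic coordinate would make the gap exactly $F$ without reducing $Y$.

Write $y_t=\lambda x_t$, $\epsilon_t=\zeta g_{v_t}+n_t$ and $m_t=\mu_t+n_t$. Then $Y=\|y\|^2$, and $e_t=0$ at regular iterations. By (7),

$$y=\lambda u-a\mathsf Iy-a\mathsf I\epsilon,\qquad\lambda u=\lambda z+\tfrac aR\mathsf J(y+e+m).\tag{9}$$

Round $T$ down to a multiple of 8, and let $N=\lfloor T/(16R)\rfloor$. In any $T/8$ iterations, a given walk takes at least $N$ steps with probability at least $1/2$, independently of its route and noise.

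*Step 1: drift between merges.* Lemma B.1 and (9) give $\|\lambda u-a\mathsf I\epsilon\|^2\lesssim Y$.

Let $\Xi$ be $\zeta\Xi_g$ plus a sum of $\kappa$ independent noise terms. Then

$$\operatorname{Var}\Xi=\zeta^2D(g)+\sigma^2(A-1)/2\asymp Q_-\gtrsim\sigma^2+\zeta^2 .$$

Let $\theta=\Pr(\kappa\ge N)$. Since $\mathbb E|\Xi-\mathbb E\Xi|^4\lesssim(\sigma+\zeta)^4M^4$, every vector $c$ satisfies

$$\mathbb E[|\Xi-c|^2;\kappa\ge N]\le2\theta|\mathbb E\Xi-c|^2+O\big((\sigma^2+\zeta^2)M^2\sqrt\theta\big).$$

The quantity $M^2\sqrt\theta$ is arbitrarily small for large $C_0$. Hence $\mathbb E[|\Xi-c|^2;\kappa<N]\ge\frac12\operatorname{Var}\Xi$.

An excursion's starting model is fixed before its route and noise are drawn. So by (2), each regular excursion begun by time $T/2$ contributes $\gtrsim Va^2Q_-$ to $\|\lambda u-a\mathsf I\epsilon\|^2$. By (3), there are $\gtrsim T/V$ of them in expectation. Therefore

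$$Y\gtrsim a^2TQ_-.\tag{10}$$

*Step 2: noise in the merged model.* In this step, sums over $t$ run over $[T/2,T)$. Let $\ell=\lfloor R/a\rfloor\le T/4$ and

$$W_t=\sum_{t-\ell\le i<t}m_i,\qquad\mathcal W=\sum_t\mathbb E|W_t|^2 .$$

Let $W_t^r$ be the part of $W_t$ due to walk $r$.

By (2) and time reversal, the first $N$ steps of a regular excursion leave state $\omega$ on average

$$V\pi(\omega)\Pr(\kappa<N\mid X_0=\omega)\ge V\pi(\omega)/2$$

times. These steps therefore carry at least half of the excursion's expected $\sum|\mu_i|^2$, which is $V\zeta^2\Gamma(g)$. Counting the excursions begun in $(T/2,5T/8]$ gives

$$\mathcal W\ge\ell\sum_{T/2\le i<3T/4}\mathbb E|m_i|^2\gtrsim\frac Ra\,TS.\tag{11}$$

Now take the inner product of (9) with $W_t$. Since $W_t$ is orthogonal to constants and to $z_{t-\ell}$,

$$\frac aR\mathcal W=\sum_t\mathbb E\Big\langle E_t+\frac aR(\mathsf Jm)_t,\ W_t\Big\rangle,\tag{12}$$

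where

$$E_t=-y_t-\frac aR\sum_{t-\ell\le i<t}(y_i+e_i)+\frac aR(\mathsf J(y+e))_t-a(\mathsf Iy)_t-a\big((\mathsf I\epsilon)_t-\mathbb E\Xi\big).$$

We claim that $\sum_t\mathbb E|E_t|^2\lesssim Y$. There are three kinds of terms.

- The terms in $y$ contribute $O(Y)$, by Lemma B.1 and $a\ell\le R$.
- The last term contributes $O(a^2TQ_-)$ at regular iterations, by (2) and (3).
- The remaining terms come from initial excursions. They vanish if every walk merges in both $[0,T/8)$ and $[T/8,T/4)$, which fails with probability at most $M^{-8}$. They are always $O(a(\sigma+\zeta)(N_0+M))$, where $N_0$ is the number of initial steps. Since $\mathbb EN_0^4\lesssim(RM)^4\le M^8$, Cauchy–Schwarz bounds their contribution by $O(a^2T(\sigma^2+\zeta^2))$.

The claim now follows from (10).

It remains to bound the $\mathsf Jm$ term. Given the whole schedule, the routes and noises of different walks are independent, and each $W_t^r$ has mean zero. The vector $(\mathsf U^rm)_{s(t)}$ depends only on walks $r$ and $r_t$, and it vanishes if $r=r_t$. Thus

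$$\mathbb E\langle(\mathsf U^rm)_{s(t)},W_t\rangle=\mathbb E\langle(\mathsf U^rm)_{s(t)},\ W_t^r+W_t^{r_t}\rangle .$$

Both $\sum_{t,r}\mathbb E|W_t^r|^2$ and $\sum_{t,r}\mathbb E|W_t^{r_t}|^2$ equal $\mathcal W$. Lemma B.1, (6) and Cauchy–Schwarz therefore give

$$\Big|\sum_t\mathbb E\langle(\mathsf Jm)_t,W_t\rangle\Big|\lesssim\sqrt{RMTS\,\mathcal W}.$$

So (12) yields $\frac aR\sqrt{\mathcal W}\lesssim\sqrt Y+\frac aR\sqrt{RMTS}$. By (11) and $aM\le c_1$, the last term can be absorbed on the left when $c_1$ is small. Hence $Y\gtrsim aTS/R$. ∎

We now complete the proof of Theorem 1. Scaling $\sigma$ and $\zeta$ down only shrinks the class of instances, so we may assume $\rho:=\rho(S,Q_-)\le FL$.

Put $a_0=FLR/(\rho T)\in[R/T,1/M]$. One of the two terms of $\rho$ is at least $\rho/2$, which gives $a_0S/R+a_0^2Q_-\ge\rho/8$. Let $a=\max\{c_1a_0,8R/T\}$. Then $a\le8a_0$, and $a\le c_1/M$ for large $C_0$.

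If $\eta L\le a$, Lemma C.1 gives error $\gtrsim\rho$. Otherwise, Lemma C.2 does. ∎

## Appendix D. Proof of Theorem 2

Taking $\eta=0$ gives error at most $2FL$, so assume $T\ge RM$. Let $a=\eta L\le c/M$, with $c$ a small constant. Put

$$\Delta=L^2(\|x-z\|^2+\|x-u\|^2).$$

Each $b_v$ is $2L$-Lipschitz, so $\|e\|^2\le4\Delta+2RM\zeta^2$.

Given all routes and the schedule, the $n_t$ are still martingale differences, and $\mathsf I$ and $\mathsf J$ have fixed coefficients in $\{0,1\}$. An excursion of length $h$ contributes $h(h-1)/2$ to $\sum_t(\mathsf I1)_t$. Using Lemma B.1 on the constant sequence $1$ for the second bound, we get

$$\|\mathsf In\|^2\lesssim\sigma^2(TA+RM^2),\qquad\|\mathsf Jn\|^2\le\sigma^2\sqrt T\,\|\mathsf J1\|\lesssim\sigma^2RMT .$$

Combining these with (6), (7) and Lemma B.1 gives

$$\Delta\lesssim a^2M^2(Y+\|e\|^2)+a^2TQ_++aT\sigma^2/R+R\sigma^2 .$$

For small $c$, it follows that

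$$\Delta+\|e\|^2\lesssim c^2Y+a^2TQ_++aT\sigma^2/R+R(\sigma^2+M\zeta^2).\tag{13}$$

Apply smoothness to $z_{t+1}=z_t-\gamma\tilde G_t$. In the linear term, $\mu_t$ and $n_t$ have conditional mean zero. For the rest, use

$$-\langle y+d,\ y+e\rangle\le\tfrac12(-|y|^2+|d|^2+|e|^2),$$

with $y=\nabla f(x_t)$ and $d=\nabla f(z_t)-\nabla f(x_t)$. Summing over $t$ gives

$$Y\lesssim F/\gamma+\gamma LTS+\Delta+\|e\|^2 .$$

Substitute (13) and absorb $c^2Y$:

$$\frac YT\lesssim\frac{FLR}{aT}+\frac{aS}{R}+a^2Q_++\frac{R(\sigma^2+M\zeta^2)}{T}.$$

The last term arises only from initial excursions. To finish, choose

$$a=\min\big\{c/M,\ R\sqrt{FL/(ST)},\ (FLR/(Q_+T))^{1/3}\big\}.\qquad∎$$

## Appendix E. Proofs of Theorem 5 and Corollary 6

The idea of the lower bound is as follows. A chain whose visit counts fluctuate much less than those of independent sampling must encode those counts in its state. It then passes through $\Omega(V)$ distinct states in $V/2$ steps. These states carry probability $\Omega(1/k)$, so one pattern fitted to that segment is bad for a fraction $\Omega(1/k)$ of the time.

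**Lemma E.1 (Finite memory forces imbalance).** Let $(\omega_t)$ be a chain as in Theorem 5(a), let $n\ge1$ be an integer, and let $T\ge8n$. Then

$$K:=\sup_g\ \max_{j\le n}\ \frac1T\sum_{t<T-n}\mathbb E\Big|\sum_{i=t}^{t+j-1}g(\omega_i)\Big|^2\gtrsim\min\{n,\ V^2/k\}.$$

*Proof.* By (4), $K\gtrsim\min\{n,V\}$. So we may assume $n\ge V\ge8$ and $K\le\delta n$, with $\delta$ a small constant.

*Step 1: the state encodes the counts.* Let $v_i$ be the label of $\omega_i$. Put $W_{t,j}=\sum_{i=t}^{t+j-1}g^\circ(\omega_i)$ and

$$\phi(\omega)=\frac1n\sum_{j=1}^n\mathbb E_\omega W_{0,j},\qquad d_i=g^\circ(\omega_i)+\phi(\omega_{i+1})-\phi(\omega_i).$$

Then $\bar d_i:=\mathbb E[d_i\mid\omega_0,\dots,\omega_i]=\frac1n\mathbb E[W_{i+1,n}\mid\omega_i]$. Jensen's inequality gives

$$\sum_{t<T-n}\mathbb E|\phi(\omega_t)|^2\le TK,\qquad\sum_{i<T-n-1}\mathbb E|\bar d_i|^2\le TK/n^2 .$$

Consider the martingale sum

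$$\sum_{i=t}^{t+n-1}(d_i-\bar d_i)=W_{t,n}+\phi(\omega_{t+n})-\phi(\omega_t)-\sum_{i=t}^{t+n-1}\bar d_i .$$

Its second moments, summed over $t<T-2n$, total at most $16TK$. Each $i\in[n,T-2n)$ occurs in $n$ of these sums. With $\beta_i=\mathbb E|d_i|^2+n\mathbb E|\bar d_i|^2$, orthogonality gives

$$\sum_{n\le i<T-2n}\beta_i\le18\delta T .$$

For any vector $q$ determined by $\omega_0,\dots,\omega_i$, we also have

$$\mathbb E|q+d_i|^2\le(1+1/n)\,\mathbb E|q|^2+\beta_i.\tag{14}$$

Let $\ell=\lfloor V/2\rfloor$. Choose $t$ uniformly from $[n,T-3n)$, independently of the chain, and consider the segment $\omega_t,\dots,\omega_{t+\ell-1}$. The sum of its $\beta_i$ has mean at most $36\delta\ell$. So by (14), the errors $\Delta_j=\sum_{i=t}^{t+j-1}d_i$ satisfy $\mathbb E|\Delta_j|^2\le100\delta\ell$ for $j<\ell$.

*Step 2: few states repeat.* Define nonnegative vectors by $q_t=0$ and

$$q_{i+1}=\big(q_i+d_i-\tfrac14\mathbf e_{v_{i+1}}\big)_+,$$

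with the positive part taken coordinatewise. Since $(x-\frac14)_+^2+\frac12(x-\frac14)_+\le x^2$,

$$|q_{i+1}|^2+\tfrac12q_{i+1}(v_{i+1})\le|q_i+d_i|^2 .$$

By (14), this first gives $\mathbb E|q_{t+j}|^2\le100\delta\ell$ for $j<\ell$. Summing the same inequality over the segment then gives $\mathbb E\sum_iq_i(v_i)\lesssim\delta\ell$.

Suppose that $\omega_{i'}=\omega_i$ for some $i'<i$ in the segment. Let $c\ge1$ count the visits to node $v_i$ in $[i',i)$, or equivalently in $(i',i]$. The $\phi$ terms cancel, so

$$\sum_{j=i'}^{i-1}d_j(v_i)=c-\frac{i-i'}{V}\ge\frac c2 .$$

Thus $q_i(v_i)\ge c/2-c/4\ge1/4$. The expected number of positions that repeat an earlier state of the segment is therefore $O(\delta\ell)$.

*Step 3: few states are rare.* Put $\varpi(\omega)=\frac1T\sum_{i<T-n}\Pr(\omega_i=\omega)$. Call $\omega$ *rare* if $\varpi(\omega)<1/(32kV)$. Rare states have total weight at most $1/32$, so they occupy at most $\ell/16$ positions of the segment on average.

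*Step 4: the bad pattern.* For small $\delta$, Markov's inequality gives a realization of the segment with three properties:

- at most $\ell/4$ positions are repeats;
- at most $\ell/4$ positions are rare;
- $\sum_{j<\ell}|\Delta_j|^2\le400\delta\ell^2$.

Fix this realization. It has a set $J$ of at least $\ell/2$ positions whose states are distinct and not rare. Let $x\in\{0,1\}^V$ indicate the nodes it visits, so $|x|^2\le\ell$. Along the segment,

$$\langle\phi(\omega_{t+j}),x\rangle=\langle\phi(\omega_t),x\rangle-j\,(1-|x|^2/V)+\langle\Delta_j,x\rangle .$$

The slope has magnitude at least $1/2$. Consequently, for small $\delta$,

$$\sum_{j\in J}\langle\phi(\omega_{t+j}),x\rangle^2\ge\frac{|J|^3-|J|}{96}-400\delta\ell^3\gtrsim V^3 .$$

The vector $x$ is now deterministic, and $g_v=x_v-|x|^2/V$ is a scalar pattern. By Jensen's inequality,

$$K\ge\sum_\omega\varpi(\omega)\langle\phi(\omega),x\rangle^2\gtrsim\frac{V^3}{kV}.\qquad∎$$

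**Lemma E.2 (Good tours).** For $1\le k\le V$, some $k$-tour router has $\Gamma=0$, $A=M=V$ and $\Psi\lesssim V^2/k$.

*Proof.* Only the bound on $\Psi$ needs an argument. Draw $k$ independent uniform permutations of the nodes. For $x\perp\mathbf 1$, let $q_s(x)$ be the average of the $V$ squared prefix sums of $x$ in permutation $s$.

Let $|x|=1$, and let $B,B'$ be independent uniform subsets of the same size. Match $B\setminus B'$ with $B'\setminus B$ at random. Given the unordered pairs, their orientations are independent fair signs. Writing $x(B)=\sum_{v\in B}x_v$, we get

$$\mathbb Ee^{\theta x(B)}\le\mathbb Ee^{\theta(x(B)-x(B'))}\le e^{\theta^2}.$$

Averaging over a centered Gaussian $\theta$ of variance $1/4$ gives $\mathbb Ee^{x(B)^2/8}\le\sqrt2$. By convexity, $\mathbb Ee^{q_s(x)/8}\le\sqrt2$. Hence

$$\Pr\Big(\sum_sq_s(x)\ge8(k+3V)\Big)<9^{-V}.$$

The unit sphere of $\mathbf 1^\perp$ has a $\frac14$-net of at most $9^V$ points. The norm of a quadratic form is at most twice its maximum on such a net. So some choice of permutations has $\sum_sq_s(x)\le64V|x|^2$ for all $x\perp\mathbf 1$.

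Apply this to each coordinate of a pattern. Its mean squared prefix sum is then at most $64V^2/k$. Moving Node 0 to the end of each tour changes each prefix sum by at most 2 in norm. Finally, $\psi_g$ is the negative of the prefix sum. ∎

**Proof of Theorem 5(a).** Fix an integer $1\le n\le T/8$. If $\eta L\le1/n$, Lemma C.1 gives error $\gtrsim FLn/T$.

Otherwise, use instance (8) with $a=1/n$ and an arbitrary pattern. In the coordinates of $g$,

$$a\zeta\sum_{i=t}^{t+j-1}g(\omega_i)=y_t-y_{t+j}-a\sum_{i=t}^{t+j-1}y_i .$$

So the worst-case error is at least $a^2\zeta^2K/9$. The noise coordinate has second moment $a^2\sigma^2\sum_{j<t}(1-a)^{2j}\gtrsim\sigma^2/n$ for $t\ge n$. Lemma E.1 now gives

$$\mathcal E(T)\gtrsim\min\Big\{\frac{FLn}{T},\ \ \frac{\sigma^2}{n}+\zeta^2\min\Big(\frac1n,\frac{V^2}{kn^2}\Big)\Big\}.\tag{15}$$

The first iterate on $Lx^2/2$ also gives $\mathcal E(T)\ge2FL/T$.

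Let $\rho'=\min\{FL,\ \rho_k-FL/T\}$ and $n_*=\rho'T/(FL)$. If $n_*<8$, the bound $2FL/T$ suffices. Otherwise, take $n=\lfloor n_*/8\rfloor$. The first entry of (15) is then $\gtrsim\rho'$. The second decreases in $n$ and is at least $\rho'/8$ at $n_*$. ∎

**Proof of Theorem 5(b).** The choice $\eta=0$ gives error at most $2FL$. Uniform sampling is ordinary SGD, with error $\lesssim FL/T+\sqrt{FL(\sigma^2+\zeta^2)/T}$ [15]. This suffices unless the second entry of the minimum in $\rho_k$ is strictly smaller than the first.

In that case $FL/T\le\zeta^2k^2/V^4$. Since $k\le V$, this implies

$$FLV/T\le\big(FLV\zeta/(\sqrt kT)\big)^{2/3}.$$

Apply Theorem 2 to the router of Lemma E.2. The only extra term is $(FL\sqrt V\sigma/T)^{2/3}$, which is at most $FLV/T+\sqrt{FL\sigma^2/T}$ by weighted AM–GM. ∎

**Proof of Corollary 6.** Appendix B shows that $A\ge V$ and $D\gtrsim V$.

Let $\psi_g^*$ be $\psi_g$ for the reversed router, and put $\varphi=g+\psi_g^*$. Then $\mathbb E[\Xi_g\mid X_0]=\varphi(X_0)-g(o)$, so $\operatorname{Var}_\pi\varphi\le D$.

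A sum of $j$ consecutive values of $g$ along the stationary reversed chain equals a difference of two values of $\varphi$ plus a martingale. That martingale has variance $j\Gamma(g)$, because reversing an excursion preserves its sum. Thus $K\le2n\Gamma+8D$ for a stationary start. Lemma E.1 with $n=\lceil V^2/k\rceil$ gives $\Gamma+kD/V^2\gtrsim1$.

The upper bounds follow from Theorem 2 and Lemma E.2, since uniform sampling has $\Gamma=1$, $\Psi=0$, $M=V$ and $A=2V-1$. ∎

## Appendix F. Derivation of the Network Parameters

Let $P$ be as in Corollary 3, with eigenvalues $1>\lambda_2\ge\dots\ge\lambda_V$. Its trace is nonnegative, so $\lambda_2\ge-1/2$ and

$$\tau:=\frac{1+\lambda_2}{1-\lambda_2}\asymp\frac1{p'}.$$

**The parameters $A$ and $M$.** By the random target and eigentime identities [16], the mean time to hit a uniform target from any node is $\sum_{i\ge2}(1-\lambda_i)^{-1}$. By transitivity, this also equals $\mathbb E\kappa$. Hence

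$$A=1+2\sum_{i\ge2}\frac1{1-\lambda_i}.$$

Going to Node 0 by way of a uniform target shows that $M\le A$.

For Metropolis–Hastings walks, this formula gives the values behind Table 1.

- On the cycle, the gaps are $\frac43\sin^2(\pi j/V)$. So $A=(V^2+1)/2$ and $p'\asymp V^{-2}$.
- On the torus, the gaps are of order $(i^2+j^2)/V$ for $|i|,|j|\le\sqrt V/2$. So $A\asymp V\log V$ and $p'\asymp1/V$.
- On the complete graph, $A=2V-1$ and $p'=1$.

**The parameter $\Gamma$.** The function $\varphi=g+\psi_g$ solves $(I-P)\varphi=g$. The martingale decomposition of Appendix B and the spectral theorem give

$$\Gamma(g)=\mathbb E_\pi|\varphi|^2-\mathbb E_\pi|P\varphi|^2\le\tau .$$

Now let $g_v$ be the projection of $\mathbf e_v$ onto the $\lambda_2$-eigenspace. By transitivity, these vectors have equal lengths, so we scale them to length one. This is a pattern with $Pg=\lambda_2g$, and it attains $\Gamma=\tau$.

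**The parameter $D$.** For the same pattern,

$$(1-\lambda_2)\Xi_g=g(X_0)-g(o)+\sum_{j<\kappa}\big(g(X_{-j-1})-\lambda_2g(X_{-j})\big).$$

The sum is a stopped martingale in reversed time. Each increment has conditional variance $1-\lambda_2^2$. Therefore $D\ge\tau\,\mathbb E\kappa\gtrsim\tau A$.

**The parameter $\Psi$.** The Green matrix of the walk killed at $o$ is symmetric and has row sums at most $M$. So for any pattern,

$$\mathbb E_\pi|\varphi-\varphi(o)|^2\le M\langle\varphi,(I-P)\varphi\rangle_\pi\le M/p' .$$

Since $\psi_g=\varphi-\varphi(o)+g(o)-g$, we obtain $\Psi\lesssim\tau A$.

Thus $Q_-\gtrsim AS$ and $Q_+\lesssim AS$. Corollary 3 follows from Theorems 1 and 2. ∎

## Appendix G. Proof of Proposition 4

At iteration $t$, a uniform node $v_t$ applies a gradient $G_t$. This gradient was computed at the model $\hat x_t$ that the node held just after its previous activation, at a time $s$ (with $s=0$ if there was none). All models are then mixed by $P$. Their mean satisfies $\bar x_{t+1}=\bar x_t-(\eta/V)G_t$.

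Let $q=\max\{\sqrt{1-p},1/2\}$. Both $\hat x_t$ and the current model of $v_t$ lie within

$$\eta\sum_{i<t}q^{(s-i)_+}|G_i|$$

of $\bar x_t$. Activations are independent and uniform, so $\mathbb E[q^{2(s-i)_+}\mid\mathcal F_{i+1}]$ decays geometrically in $t-i$. By the Minkowski and Young inequalities, both deviation sequences have norm at most $C_P\eta\|G\|$, where $C_P$ depends only on $P$.

The assumptions give

$$\|G\|^2\lesssim T(\sigma^2+\zeta^2)+\|\nabla f(\bar x)\|^2+L^2\|\hat x-\bar x\|^2 .$$

Since $\mathbb E[\nabla f_{v_t}(\bar x_t)\mid\mathcal F_t]=\nabla f(\bar x_t)$, smoothness gives

$$\|\nabla f(\bar x)\|^2\lesssim FV/\eta+(\eta L/V)\|G\|^2+L^2\|\hat x-\bar x\|^2 .$$

For small $\eta L$, the error is therefore

$$\lesssim\frac{FV}{\eta T}+\Big(\frac{\eta L}{V}+C_P^2\eta^2L^2\Big)(\sigma^2+\zeta^2).$$

Take $\eta=V\sqrt{F/(LT(\sigma^2+\zeta^2))}$. The term involving $C_P$ is then of order $1/T$, so it is dominated for large $T$. ∎
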